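\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\title{Extremal Worst-Case Rates of Gossip\\ along Spanning Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ agents that gossip in pairs over a graph, with weights at least $a$, in any order such that every $m$ consecutive gossips cover a spanning tree. Chen, Belabbas and Liu showed that holonomic weights give exponential convergence, with a time constant of at most $\lfloor n/2\rfloor a^{-(n-1)}$ windows of length $m$. We determine how far such a guarantee, valid for all $m$, can be improved. First, we find the best bound in terms of $n$ and $a$: exactly if $n$ is odd or $a=1/2$, and within a factor of two otherwise. Second, we prove a lower bound for every graph and all holonomic weights. If no agent has weight above $1/N$ in the limit, and $N$ and $m$ are large enough, then some order has time constant $\Omega(N\log N)$. Third, we construct a tree of maximum degree three on which standard gossip has time constant $O(n\log n)$ for every admissible order. Thus the best guarantee for averaging that any graph and holonomic weights can offer is $\Theta(n\log n)$ windows. Stars need $\Theta(n^2)$ windows and balanced binary trees need $\Omega(n^2/\log^2 n)$.
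\end{abstract}

\section{Introduction}

In a gossip process, two neighbors in a graph replace their values by averages of the two, and this step is repeated along a sequence of edges~\cite{boyd,liu}. The process is \emph{standard} if both agents take the arithmetic mean, and \emph{weighted} if each takes its own convex combination. Chen, Belabbas and Liu~\cite{CBL} proved that the limit of a weighted process is independent of the order of the gossips exactly when the weights are \emph{holonomic}. They also showed that every positive weighted average can be obtained as such a limit, on every connected graph.

Holonomy is useful when the designer chooses the graph and the weights but has no control over the order. The relevant speed is then the speed under the worst order. The guarantee in~\cite{CBL} assumes that every window of $m$ gossips covers a spanning tree. It states that the disagreement decays by a constant factor every $\lfloor n/2\rfloor a^{-(n-1)}$ windows, where $a$ is the smallest weight. The graph does not appear in this bound. We ask three questions. (1) What is the best bound that depends only on $n$ and $a$? (2) How much can be gained by choosing the graph and the weights well? (3) What does an optimal graph look like?

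For the first question, we show that the answer is given by the Perron root of an explicit tridiagonal matrix, up to a factor of two when $n$ is even and $a<1/2$. For fixed $a<1/2$ it has order $((1-a)/a)^{\lfloor n/2\rfloor}$. For standard gossip the worst contraction factor per window is exactly $\cos(\pi/n)$.

For the second question, we show that the optimal number of windows for computing the average is $\Theta(n\log n)$. The lower bound uses long windows; for standard gossip, a length polynomial in $n$ suffices. It comes from two competing obstructions. In a deep tree, the values can vary slowly with the depth, and every gossip then has a small effect. In a shallow tree, the scheduler can carry the root through the whole range of values in small steps, so that the root meets each branch at a moment when the two nearly agree.

For the third question, we construct a tree that balances the two obstructions. It is a binary tree whose edges at generation $j$ are stretched to length $2^j$, so that about $d^2$ nodes lie within distance $d$ of the root. Small diameter is harmful in this model: diameter $D$ forces $\Omega(n^2/D^2)$ windows.

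The closest earlier results are the following. For doubly stochastic updates with weights at least $a$, Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT} proved a bound of $O(n^2/a)$ windows and showed, on a cycle, that its order is tight. Olshevsky and Tsitsiklis~\cite{OT} proved a quadratic lower bound on the path for a class of possibly nonlinear algorithms. These lower bounds concern one graph each, whereas ours holds for all graphs. For a class of averaging systems larger than ours, Chazelle bounded a related quantity, the $1$-energy, by $(3/a)^{n-1}$ and gave examples where it is $\Omega(1/a)^{\lfloor n/2\rfloor}$~\cite{Ch11,Ch19}. Our first theorem shows that $\lfloor n/2\rfloor$ is the right exponent for the time constant of pairwise gossip. On a tree, periodic sequences that use each edge once per period all have the same rate~\cite{AYM,Yu}, and the dependence of that rate on the tree is considered in~\cite{AYM}. Here an edge may be used any number of times in a window. Thus no single matrix determines the rate, and this is the main difficulty in the upper bound. We are not aware of an earlier family of graphs with a guarantee of $o(n^2)$ windows in this setting.

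Several of our tools are adapted from earlier work. Potentials that weight the values by their rank appear in~\cite{Ch11}. Charging a gap between values to a gossip across it is the method of~\cite{NOOT}. Moving a value by averaging over whole paths, and bounding gossip by functions of sets, appear in the study of ``sharing a drink''~\cite{Hagg,tea}. We also use the familiar representation of an average as a random exchange; see~\cite{AL}.

Section~\ref{sec:main} defines the time constant and states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} lists what remains open.

\medskip
\noindent{\bf Notations and conventions.}
Graphs $G=(V,E)$ are simple and connected, with $n\ge3$ nodes. A \emph{string} of a sequence is a block of consecutive terms. We write $\bfo_S$ for the indicator vector of $S\subseteq V$, and $\bfo=\bfo_V$. For a probability vector $p$, we set $p(S)=\sum_{u\in S}p_u$. The \emph{spread} of a vector is $\|x\|_S=\max_u x_u-\min_u x_u$. For a matrix, $\|P\|_S$ is the largest spread of a column, so that $\|Px\|_S\le\|P\|_S\|x\|_1$. The Lebesgue measure of $Z\subseteq\R$ is $|Z|$. Logarithms are natural.

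\section{Main Results}\label{sec:main}

\subsection{Spanning sequences and the time constant}

Each edge $e=(u,v)$ carries a \emph{local stochastic matrix} $A_e$. It acts on the coordinates $u,v$ by
\[
\begin{bmatrix}1-a_{uv}&a_{uv}\\ a_{vu}&1-a_{vu}\end{bmatrix},\qquad a_{uv},a_{vu}\in(0,1),
\]
and fixes the other coordinates. Let $\cA=(A_e)_{e\in E}$, and let $\underline a\le1/2$ be the smallest entry of these blocks. Standard gossip is the case $\underline a=1/2$. For a sequence of edges $\gamma=e_1e_2\cdots$, we put $P_\gamma(t:0)=A_{e_t}\cdots A_{e_1}$ and $x(t)=P_\gamma(t:0)x(0)$. If $\gamma$ is finite, $P_\gamma$ is the full product. A finite sequence is \emph{spanning} if it contains all edges of some spanning tree. An infinite sequence is \emph{$m$-spanning} if all its strings of length $m$ are spanning.

The family $\cA$ is \emph{holonomic} if the ratios $a_{uv}/a_{vu}$ multiply to $1$ around every cycle. This always holds on a tree. We use two facts from~\cite[Theorems 1 and 3]{CBL} and the construction of $p$ given there. A holonomic family has a unique positive probability vector $p$, its \emph{limit vector}, with
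\begin{equation}\label{eq:db}
p_ua_{uv}=p_va_{vu}\qquad\text{for all }(u,v)\in E.
\end{equation}
Moreover, $P_\gamma(t:0)\to\bfo p^\top$ for every $m$-spanning $\gamma$.

\begin{Definition}[Time constant]
The {\bf time constant} $\tau(\cA)$ is the infimum of the numbers $\tau>0$ such that, for every $m$ and every $m$-spanning sequence $\gamma$,
\[
\sup_{t\ge0}\ e^{t/(m\tau)}\,\|P_\gamma(t:0)\|_S<\infty .
\]
For standard gossip on $G$, we denote it by $\tau(G)$.
\end{Definition}

The rate estimate of~\cite{CBL} gives $\tau(\cA)\le\lfloor n/2\rfloor\,\underline a^{-(n-1)}$ for holonomic $\cA$.

\subsection{Statement of the main results}

\subsubsection{The slowest gossip}

Fix $0<a\le1/2$. For $1\le k\le n-1$, let
\[
(\alpha_k,\beta_k)=
\begin{cases}
(1-a,\ a)& k<n/2,\\
(a,\ a)& k=n/2,\\
(a,\ 1-a)& k>n/2.
\end{cases}
\]
Let $\lambda\in(0,1)$ be the Perron root of the irreducible substochastic matrix $M$ of size $n-1$ given by
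\[
(MF)_k=\alpha_kF_{k+1}+(1-\alpha_k-\beta_k)F_k+\beta_kF_{k-1},\qquad F_0=F_n=0.
\]
Put $\tau_n(a)=1/\log(1/\lambda)$. For $a=1/2$, the Perron vector is $F_k=\sin(\pi k/n)$ and $\lambda=\cos(\pi/n)$.

\begin{Theorem}\label{th:slow}
Every family $\cA$ on $n$ nodes with $\underline a\ge a$, holonomic or not, satisfies $\tau(\cA)\le\tau_n(a)$. There is a holonomic family on the path with $\underline a=a$ and $\tau(\cA)\ge\tau_n(a)/2$. If $n$ is odd or $a=1/2$, this family has $\tau(\cA)=\tau_n(a)$. Finally, if $a<1/2$ and $\rho=a/(1-a)$, then
\begin{equation}\label{eq:asym}
\tfrac12\,\rho^{-\lfloor n/2\rfloor}-1\ \le\ \tau_n(a)\ \le\ \frac{2}{(1-\rho)^2}\,\rho^{-\lfloor n/2\rfloor}.
\end{equation}
\end{Theorem}

\subsubsection{A lower bound for every graph and all holonomic weights}

\begin{Theorem}\label{th:lower}
Let $\cA$ be holonomic on a graph of diameter $D$, with limit vector $p$. Suppose that $N:=1/\max_up_u\ge200$, and put
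\[
\tau_0=\frac1{5000}\max\Big\{N\log N,\ \frac{N^2}{D^2}\Big\}.
\]
For every sufficiently large $m$, depending on $\cA$, there are a periodic $m$-spanning sequence and a nonconstant $x(0)$ such that
\[
\|x(t)\|_S\ge\tfrac12\,e^{-t/(m\tau_0)}\|x(0)\|_S\qquad\text{for all }t\ge0 .
\]
In particular, $\tau(\cA)\ge\tau_0$. For standard gossip, $N=n$ and it suffices that $m\ge Cn^4\log n$, where $C$ is an absolute constant.
\end{Theorem}

\begin{Remark}\normalfont
The restriction of any family to a spanning tree is holonomic. Hence the bound $N\log N/5000$ also holds without holonomy, provided that the limit vector of some spanning tree has largest entry $1/N\le 1/200$.
\end{Remark}

\subsubsection{An optimal tree}

A \emph{segment of generation $j$} is a path with $2^j$ nodes. Its ends are called its \emph{top} and its \emph{bottom}. Start with one segment of generation $0$, whose only node is the root $o$. Join the bottom of each segment of generation $j$ to the tops of two new segments of generation $j+1$. Let $T_n$ be the subtree formed by the $n$ nodes closest to $o$, with ties broken arbitrarily. Its degrees are at most three.

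\begin{Theorem}\label{th:tree}
For standard gossip on $T_n$, every finite spanning sequence $\gamma$, of any length, and every $x$ with $\bfo^\top x=0$ satisfy
\[
\|P_\gamma x\|_2^2\le\Big(1-\frac1{12000\,n\log n}\Big)\|x\|_2^2 .
\]
In particular, $\tau(T_n)\le24000\,n\log n$.
\end{Theorem}

The three theorems combine as follows.

\begin{Corollary}
Over connected graphs on $n$ nodes, as $n\to\infty$,
\[
\min_G\tau(G)=\Theta(n\log n),\qquad
\max_G\tau(G)=\frac{-1}{\log\cos(\pi/n)}\sim\frac{2n^2}{\pi^2}.
\]
The minimum keeps its order if all holonomic families with $\max_up_u=O(1/n)$ are allowed. Graphs of bounded diameter have $\tau(G)=\Theta(n^2)$, and graphs of diameter $O(\log n)$ have $\tau(G)=\Omega(n^2/\log^2n)$.
\end{Corollary}

\section{Analysis and Proofs of Theorems}\label{sec:proofs}

\subsection{An extremal seminorm and the proof of Theorem~\ref{th:slow}}

Let $F>0$ be the Perron vector of $M$. By uniqueness, $F_k=F_{n-k}$. Put $w_k=F_k-F_{k-1}$ for $1\le k\le n$, and $h=\lfloor n/2\rfloor$. Then $w_{n+1-k}=-w_k$, and the eigenvalue equation reads
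\begin{equation}\label{eq:eig}
\beta_kw_k-\alpha_kw_{k+1}=(1-\lambda)F_k .
\end{equation}
If $n$ is odd, then $w_{h+1}=0$. If $n$ is even, then \eqref{eq:eig} gives $2aw_h=(1-\lambda)F_h>0$. Descending induction in \eqref{eq:eig} now yields
\begin{equation}\label{eq:w}
0\le w_{k+1}<\rho\, w_k\qquad(k<n/2),\qquad \rho=\frac a{1-a}\le1 .
\end{equation}
Hence $w_1>\dots>w_n$.

For $x\in\R^n$ with sorted entries $x_{(1)}\ge\dots\ge x_{(n)}$, define
\[
\Phi(x)=\sum_{k=1}^nw_kx_{(k)}=\sum_{k=1}^{n-1}F_k\,(x_{(k)}-x_{(k+1)}).
\]
Since $w$ is decreasing, $\Phi(x)$ is the maximum of $\sum_kw_kx_{\pi(k)}$ over all permutations $\pi$. So $\Phi$ is convex and positively homogeneous. It is unchanged by adding a constant to $x$, and it lies between two positive multiples of $\|x\|_S$.

\begin{Proposition}\label{prop:phi}
If $\underline a\ge a$, then $\Phi(A_ex)\le\Phi(x)$ for every edge $e$, and $\Phi(P_\gamma x)\le\lambda\Phi(x)$ for every finite spanning sequence $\gamma$.
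\end{Proposition}

\begin{proof}
Write $x=x_{(n)}\bfo+\sum_k(x_{(k)}-x_{(k+1)})\bfo_{S_k}$ with $|S_k|=k$. Since $\Phi(\bfo_{S_k})=F_k$, sublinearity reduces each claim to the case $x=\bfo_S$ with $|S|=k\in\{1,\dots,n-1\}$.

If $e$ does not join $S$ to its complement, then $A_e\bfo_S=\bfo_S$. Otherwise $A_e\bfo_S$ has $k-1$ entries equal to $1$, two entries in $[a,1-a]$, and zeros elsewhere. By convexity, $\Phi$ is largest when each of these two entries is $a$ or $1-a$. The resulting values are
\[
F_k+\alpha w_{k+1}-\beta w_k,\qquad(\alpha,\beta)\in\{(1-a,a),\ (a,a),\ (a,1-a)\}.
\]
By the signs of $w_k$ and $w_{k+1}$, the maximum is attained at $(\alpha_k,\beta_k)$. It equals $\lambda F_k$ by \eqref{eq:eig}. This proves the first claim.

A spanning sequence fixes $\bfo_S$ until it first uses an edge between $S$ and its complement. That step multiplies $\Phi$ by at most $\lambda$, and later steps do not increase $\Phi$.
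\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
Along an $m$-spanning sequence, Proposition~\ref{prop:phi} gives $\Phi(x(t))\le\lambda^{\lfloor t/m\rfloor}\Phi(x(0))$. Hence $\tau(\cA)\le\tau_n(a)$.

On the path $1,\dots,n$, let $A_k$ be the matrix of the edge $(k,k+1)$ with $a_{k,k+1}=\beta_k$ and $a_{k+1,k}=\alpha_k$. Let $\chi_l$ be the indicator of $\{1,\dots,l\}$, for $0\le l\le n$. Then $A_k\chi_l=\chi_l$ for $l\ne k$, and
\[
A_k\chi_k=\alpha_k\chi_{k+1}+(1-\alpha_k-\beta_k)\chi_k+\beta_k\chi_{k-1}.
\]
Let $Q_1$ and $Q_0$ be the products of the $A_k$ over odd and even $k$, respectively. The factors within each product commute. Each $Q_i$ sends $\chi_k$ to $\chi_k$ or to $A_k\chi_k$, so it preserves the cone generated by the $\chi_k$. On this cone $\Phi$ is linear, with $\Phi(\chi_k)=F_k$ and $\Phi(A_k\chi_k)=\lambda F_k$. Therefore $\Phi(Q_ix)\ge\lambda\Phi(x)$ on the cone.

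Listing the odd edges and the even edges alternately gives an $(n-1)$-spanning sequence. Starting from $\chi_1$, each period multiplies $\Phi$ by at least $\lambda^2$. Hence $\tau(\cA)\ge\tau_n(a)/2$.

If $n$ is odd or $a=1/2$, then $\alpha_k+\beta_k=1$ for all $k$, so every $A_k$ is idempotent. For $m\ge2n$, use phases of length $m-n$ that cycle through the odd edges and through the even edges in turn. The product over a phase is $Q_1$ or $Q_0$. A string of length $m$ contains at least $n/2$ consecutive terms from each of two adjacent phases, so the sequence is $m$-spanning. Thus $\tau(\cA)\ge(1-n/m)\tau_n(a)$, and we let $m\to\infty$.

To prove \eqref{eq:asym}, multiply \eqref{eq:eig} by $c_k\rho^{1-k}$, where $c_k=1$ for $k<n/2$ and $c_{n/2}=1/2$, and sum over $k\le h$. The left side telescopes, and
\[
aw_1=(1-\lambda)\sum_{k=1}^hc_k\rho^{1-k}F_k .
\]
By \eqref{eq:w}, $w_1\le F_k\le w_1/(1-\rho)$ for $1\le k\le h$. So $1/(1-\lambda)$ lies between $\rho^{1-h}/(2a)$ and $\rho^{1-h}/(a(1-\rho)^2)$. It remains to use $1\le\rho/a\le2$ and $\frac1{1-\lambda}-1\le\tau_n(a)\le\frac1{1-\lambda}$.
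\end{proof}

\subsection{Two slow schedules and the proof of Theorem~\ref{th:lower}}

Equip $\R^V$ with the inner product $\sum_up_ux_uy_u$, and let $\Var(x)=\sum_up_u(x_u-p^\top x)^2$. By \eqref{eq:db}, every $A_e$ is self-adjoint. Fix a breadth-first spanning tree $T$ of $G$. Its diameter is at most $2D$.

For a set $S$ that is connected in $T$, let $\Pi_S$ replace the values on $S$ by their $p$-weighted mean. Its \emph{loss} is
\begin{equation}\label{eq:loss}
\Var(x)-\Var(\Pi_Sx)=\min_{c\in\R}\sum_{u\in S}p_u(x_u-c)^2 .
\end{equation}
A product of such maps is \emph{covering} if every edge of $T$ lies inside one of the sets used.

\begin{Proposition}\label{prop:cover}
If $N\ge4$, there are a covering product $Q$ with at most $n$ factors and a nonconstant $x$ such that
\[
1-\frac{\Var(Qx)}{\Var(x)}\le\min\Big\{\frac{400}{N\log N},\ \frac{1152D^2}{N^2}\Big\}.
\]
\end{Proposition}

\begin{proof}
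Root $T$ at a weighted centroid $o$, so that each component of $T-o$ has weight at most $1/2$. These components have total weight at least $3/4$. Collect them in order of decreasing weight until their weight reaches $1/4$. Let $L$ be their union, and let $R$ be the union of the others. Then $1/4\le p(L)\le1/2$ and $p(R)\ge1/4$. If $\bar x_L$ and $\bar x_R$ are the weighted means of $x$ on these sets, it follows that
\begin{equation}\label{eq:var}
\Var(x)\ge\tfrac18(\bar x_L-\bar x_R)^2 .
\end{equation}
Let $d_u$ be the depth of $u$, and put $B=\sum_{u\in L}p_u/(d_u+1)^2$. We construct two pairs $(Q,x)$ and denote their relative losses $1-\Var(Qx)/\Var(x)$ by $\delta_1$ and $\delta_2$.

\smallskip\noindent\emph{A moving root.}
List $L$ in depth-first preorder as $u_1,\dots,u_k$. Let $S_i$ be the path from $o$ to $u_i$, and $S_0=\{o\}$. Then $S_i\setminus\{u_i\}\subseteq S_{i-1}$, and $u_i$ lies in no earlier path. Define
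\[
x_o=y_0=0,\qquad x_{u_i}=y_{i-1}+\frac1{p(S_i)},\qquad y_i=y_{i-1}+\frac{p_{u_i}}{p(S_i)^2},
\]
and apply $\Pi_{S_1},\dots,\Pi_{S_k}$ in this order. By induction, all nodes of $S_i$ have the value $y_i$ after step $i$. Taking $c=y_{i-1}$ in \eqref{eq:loss} bounds the loss of step $i$ by $y_i-y_{i-1}$. Thus the root moves from $0$ to $K:=y_k$, and the total loss is at most $K$.

We can either set $x=0$ on $R$ and apply $\Pi_{R\cup\{o\}}$ first, or set $x=K$ on $R$ and apply it last. Both choices give a covering product at no further loss. For one of them $|\bar x_L-\bar x_R|\ge K/2$, so $\Var(x)\ge K^2/32$ by \eqref{eq:var}. Since $p(S_i)\le(d_{u_i}+1)/N$, we have $K\ge N^2B$. Hence
\begin{equation}\label{eq:d1}
\delta_1\le\frac{32}{N^2B}.
\end{equation}
As $d_u+1\le3D$, we have $B\ge1/(36D^2)$. This already gives $\delta_1\le1152D^2/N^2$.

\smallskip\noindent\emph{A logarithmic profile.}
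Let $f(d)=\sum_{1\le i\le d/2}1/i$. Set $x_u=f(d_u)$ on $L$ and $x_u=0$ elsewhere, and write $\bar f=\bar x_L$. First average across all edges whose ends have equal values, at no loss. The remaining edges form disjoint stars, centered at nodes of $L$ of odd depth. A leaf of such a star has even depth $d\ge2$ and differs from the center by $2/d\le3/(d+1)$. So averaging over each star loses at most $9B$ in total. If $\bar f>0$, then \eqref{eq:var} gives
\begin{equation}\label{eq:d2}
\delta_2\le\frac{72B}{\bar f^{\,2}}.
\end{equation}

If $\bar f\ge\frac14\log N$, then \eqref{eq:d1} and \eqref{eq:d2} give $\min\{\delta_1,\delta_2\}\le48/(N\bar f)\le192/(N\log N)$. Otherwise we use $f(d)\ge\log\frac{d+1}2$ and Jensen's inequality:
\[
B\ge\tfrac14\sum_{u\in L}p_ue^{-2f(d_u)}\ge\tfrac1{16}e^{-2\bar f}\ge\tfrac1{16}N^{-1/2}.
\]
Then $\delta_1\le512N^{-3/2}\le400/(N\log N)$, because $\log N\le\frac2e\sqrt N$.
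\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\varepsilon=\min\{500/(N\log N),\ 1250D^2/N^2\}$. Then $\varepsilon\le1/2$ and $4\varepsilon\le1/\tau_0$.

Take $Q$ from Proposition~\ref{prop:cover}. Replace each factor $\Pi_S$ by $k$ repetitions of a list of the edges of $T$ inside $S$. This gives a spanning sequence $\gamma_k$ of length $kb$, where $b\le n^2$ does not depend on $k$. The convergence theorem of~\cite{CBL}, applied to each subtree, shows that $P_{\gamma_k}\to Q$. So for all large $k$, the squared norm of $P_{\gamma_k}$ on the invariant subspace $\{p^\top x=0\}$ is some $\mu\ge1-\varepsilon$.

The reversal of $\gamma_k$ has product $P_{\gamma_k}^*$. Let $\gamma$ be the periodic sequence whose period is $\gamma_k$ followed by its reversal. Let $x(0)$ be an eigenvector of $P_{\gamma_k}^*P_{\gamma_k}$ with $p^\top x(0)=0$ and eigenvalue $\mu$. Given a large $m$, choose $k=\lfloor m/(2b)\rfloor$. The period then lies in $(m/2,m]$, so $\gamma$ is $m$-spanning. Each period multiplies the state by $\mu$, and the spread never increases. Therefore
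\[
\frac{\|x(t)\|_S}{\|x(0)\|_S}\ge(1-\varepsilon)^{1+2t/m}\ge\tfrac12e^{-4\varepsilon t/m}.
\]

For standard gossip, apply Proposition~\ref{prop:phi} to each subtree with at least three nodes; on a single edge the approximation is exact. This gives $\|P_{\gamma_k}-Q\|\le n^{O(1)}\cos^k(\pi/n)$. Since $\varepsilon$ exceeds the bound of Proposition~\ref{prop:cover} by at least $n^{-2}$, it suffices that $k$ be at least a constant multiple of $n^2\log n$. This holds when $m\ge Cn^4\log n$.
\end{proof}

\subsection{Levels that can pass through a segment}

We now consider standard gossip on $T_n$. Let $J\ge1$ be the last generation that meets $T_n$. Generation $j<J$ has $4^j$ nodes, so $4^J<3n$ and $J\le2\log n$. We call the segments of generation less than $J$ \emph{inner}. They lie entirely in $T_n$. Segments of generation $J$ are replaced by their intersections with $T_n$, and empty ones are discarded.

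Fix a spanning sequence $e_1\cdots e_{t_*}$ and an initial state $x(0)$. Every edge of $T_n$ occurs in the sequence. A gossip between values that differ by $\Delta$ decreases $\|x\|_2^2$ by $\Delta^2/2$, which we call its \emph{loss}. Let $\cL$ be the total loss. For a level $\theta\in\R$, put
\[
\ell(\theta)=\|x(0)-\theta\bfo\|_1-\|x(t_*)-\theta\bfo\|_1 .
\]
A gossip between values $y<z$ contributes $2\min\{\theta-y,z-\theta\}$ to $\ell(\theta)$ if $y<\theta<z$, and nothing otherwise. Hence
\begin{equation}\label{eq:ell}
\ell\ge0,\qquad\int_\R\ell(\theta)\,d\theta=\cL .
\end{equation}

A \emph{track} is a sequence of nodes $v(t)$, indexed by an interval of times, such that at each step either $v(t)=v(t-1)$ or these two nodes are the ends of $e_t$. Its \emph{values} are the numbers $x_{v(t)}(t)$. A \emph{wall} of an inner segment $\sigma$ is a track that is defined for all $0\le t\le t_*$ and stays in $\sigma$. With $v$ ranging over the walls of $\sigma$, define
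\[
\theta_\sigma^-=\max_v\min_tx_{v(t)}(t),\qquad
\theta_\sigma^+=\min_v\max_tx_{v(t)}(t),\qquad
Z_\sigma=\{\theta:\theta_\sigma^-\le\theta\le\theta_\sigma^+\}.
\]
Thus $\theta\notin Z_\sigma$ exactly when some wall has all its values strictly on one side of $\theta$. The set $Z_\sigma$ may be empty. Let $Z$ be the union of the $Z_\sigma$ over all inner segments.

The moving root of the previous subsection makes $Z$ large at a small loss. The aim of this subsection is to show that on $T_n$, every schedule has $|Z|^2=O(J\cL)$.

\begin{Lemma}\label{lem:block}
Let $\sigma$ be an inner segment. Let $W$ be an open interval that contains neither $\theta_\sigma^-$ nor $\theta_\sigma^+$ and is not contained in $Z_\sigma$. Then no track with all its values in $W$ visits both ends of $\sigma$.
\end{Lemma}

\begin{proof}
The interval $W$ lies below $\theta_\sigma^-$ or above $\theta_\sigma^+$, so some wall of $\sigma$ takes no value in $W$. Only the ends of $\sigma$ have neighbors outside $\sigma$. So a track that visits both ends has a portion that runs inside $\sigma$ from one end to the other. At some time, this portion and the wall either occupy the same node or have just exchanged places across the gossiping edge. In both cases their values are equal.
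\end{proof}

The next lemma is the key step. It shows that a wall avoiding a level must exist, unless many nodes start near that level or $\ell$ is large there.

\begin{Lemma}\label{lem:token}
Let $\sigma$ be an inner segment of generation $j$, let $\theta\in Z_\sigma$ and $r>0$, and put $W=(\theta-r,\theta+r)$. Suppose that no track with all its values in $W$ visits both ends of an inner segment of generation $j+1$. Let $\nu$ be the number of nodes of generation at most $j+1$ with initial value in $W$. Then
\[
\nu+\frac{\ell(\theta)}r\ge\frac{2^j}3 .
\]
\end{Lemma}

\begin{proof}
By translation, assume $\theta=0$. Suppose that $\nu+\ell(0)/r<2^j/3$. We construct a wall of $\sigma$ whose values are all positive or all negative, which contradicts $0\in Z_\sigma$.

\smallskip\noindent\emph{Step 1: Tokens.}
We run a random process of labeled tokens alongside the gossip, with at most one token per node. Initially, the nodes with $|x_u(0)|<r$ hold a token and the others are \emph{vacant}. When $u$ and $v$ gossip, with old values $x_u,x_v$ and new value $z$, we do the following, using fresh independent randomness.
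\begin{enumerate}
\item If $x_ux_v<0$, let $c=\min\{|x_u|,|x_v|\}$. If $u$ is vacant, create a token at $u$ with probability $c/|x_u|$. Do likewise at $v$.
\item With probability $1/2$, exchange the contents of $u$ and $v$.
\item If $|z|\ge r$, delete any tokens at $u$ and $v$.
\end{enumerate}
After each gossip, all tokens are at nodes with values in $W$.

Let $q_u$ be the probability that $u$ is vacant. We claim that $q_u\le|x_u|/r$ at all times. This is true initially. Consider a gossip, and put $c=0$ if $x_ux_v\ge0$. After rule 1, we have $q_u\le(|x_u|-c)/r$ and $q_v\le(|x_v|-c)/r$. After rule 2, both probabilities are at most
\[
\frac{|x_u|+|x_v|-2c}{2r}=\frac{|z|}r .
\]
Rule 3 acts only when this bound is at least $1$. The claim follows.

By the claim, a gossip creates at most $2c/r$ tokens in expectation. It decreases $\|x\|_1$ by exactly $2c$. So the expected total number of created tokens is at most $\ell(0)/r$. Call a token \emph{relevant} if it is created by rule 1, or if it is present initially in a generation at most $j+1$. Fix an outcome of positive probability in which the number $s$ of relevant tokens satisfies $s\le\nu+\ell(0)/r<2^j/3$.

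Any other token starts below an inner segment of generation $j+1$, and follows a track with values in $W$ for as long as it exists. By hypothesis, this track never reaches the top of that segment. Hence, at the start of each gossip, every token in $\sigma$ or adjacent to $\sigma$ is relevant.

\smallskip\noindent\emph{Step 2: A vacancy that survives.}
Put a marker on each initially vacant node of $\sigma$. A marker moves only when rule 2 exchanges its node with a node holding a token, and it then trades places with that token. It is erased if a token is created on its node. Markers always occupy distinct vacant nodes, so each created token erases at most one marker.

Number the nodes of $\sigma$ from top to bottom, and consider those numbered $s+1,\dots,2^j-s$. There are $2^j-2s>s$ of them. At most $s$ of them hold a token initially or have their marker erased later. Fix a marker that starts at one of these nodes and is never erased.

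\smallskip\noindent\emph{Step 3: The marker stays in $\sigma$.}
Consider its moves up to and including a first exit from $\sigma$, if there is one. Say that a token is \emph{below} if it is at a proper descendant of the marker's node. Every node of $\sigma$ except the bottom has just one child. So, while the marker stays in $\sigma$, the status of a token changes only when that token trades places with the marker.

A downward move uses a token that is below, after which the token is no longer below. An upward move does the reverse. The moves made with a given token therefore alternate in direction, and contribute at most one to the net displacement. Only relevant tokens take part, so the net displacement is at most $s$. An exit requires a displacement of at least $s+1$. Hence the marker follows a wall of $\sigma$.

\smallskip\noindent\emph{Step 4: Its sign is constant.}
The initial value of the marker is nonzero. Suppose that its node $u$ gossips with $v$, and that $x_u\ne0$. If $x_ux_v\ge0$, the new value has the sign of $x_u$. If $x_ux_v<0$, then $|x_u|>|x_v|$, since otherwise rule 1 would erase the marker with probability one. Again the new value has the sign of $x_u$. This gives the required wall.
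\end{proof}

\begin{Proposition}\label{prop:Z}
We have $|Z|^2\le1728\,J\cL$.
\end{Proposition}

\begin{proof}
Fix $\eta>0$, and put $r_j=2^{-j}\eta$. Given $\theta\in Z$, choose an inner segment $\sigma$ with $\theta\in Z_\sigma$ whose generation $j$ is as large as possible. Then $\theta\notin Z_{\sigma'}$ for every inner segment $\sigma'$ of generation $j+1$. By Lemmas~\ref{lem:block} and~\ref{lem:token} with $r=r_j$, one of the following holds:
\begin{enumerate}
\item[(a)] $\theta$ is within $r_j$ of $\theta_{\sigma'}^-$ or $\theta_{\sigma'}^+$, for some inner segment $\sigma'$ of generation $j+1$;
\item[(b)] at least $2^j/6$ nodes of generation at most $j+1$ have initial value within $r_j$ of $\theta$;
\item[(c)] $\ell(\theta)\ge\eta/6$.
\end{enumerate}
For fixed $j$, the levels in (a) have measure at most $2^{j+2}\cdot2r_j=8\eta$. There are at most $\frac{16}34^j$ nodes of generation at most $j+1$. By Markov's inequality, the levels in (b) have measure at most $\frac{16}34^j\cdot2r_j\cdot6/2^j=64\eta$. By \eqref{eq:ell}, the levels in (c) have measure at most $6\cL/\eta$, and this condition does not depend on $j$. Summing over $0\le j<J$ gives
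\[
|Z|\le72J\eta+6\cL/\eta .
\]
Taking the infimum over $\eta$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tree}}

It remains to treat the levels outside $Z$. They are confined by walls, so they can be charged to nearby gossips.

Let $\sigma$ be a segment of generation $j\ge1$. Its \emph{core} is the path formed by $\sigma$ and its parent segment. Its \emph{fences} are those of the following five segments that exist: its two children, its sibling, its parent's sibling, and its grandparent. Let $U_\sigma$ be the union of the core and the fences. It has at most $\frac{29}4\,2^j$ nodes, and it contains both ends of every edge that meets the core.

Call a node of $U_\sigma$ an \emph{exit} if it has a neighbor outside $U_\sigma$. An exit is the top of the grandparent or the bottom of another inner fence. So the path from an exit to the core visits both ends of an inner fence.

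Let $I_\sigma$ be the smallest interval containing the initial values on the core. Let $\cL_\sigma$ be the total loss of the gossips on edges inside $U_\sigma$.

\begin{Lemma}\label{lem:local}
We have $|I_\sigma\setminus Z|^2\le26\cdot2^j\cL_\sigma$.
\end{Lemma}

\begin{proof}
Cut $I_\sigma$ at the initial values of the nodes of $U_\sigma$, and at the numbers $\theta^\pm_{\sigma'}$ of the inner fences $\sigma'$. This leaves at most $\frac{29}42^j+10\le13\cdot2^j$ open intervals. Let $\mathcal W$ consist of those that are not contained in $Z$. They cover $I_\sigma\setminus Z$ up to finitely many points.

Say that a gossip \emph{straddles} $W=(y,z)$ if one of its old values is at most $y$ and the other is at least $z$. We claim that every $W\in\mathcal W$ is straddled by a gossip inside $U_\sigma$. Suppose that some $W\in\mathcal W$ is not. Then, whenever a gossip inside $U_\sigma$ produces a value in $W$, one of its two old values is in $W$.

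If a node of the core ever has a value in $W$, we can therefore trace a track with values in $W$ backward in time from it. No node of $U_\sigma$ has its initial value in $W$, so the track must reach an exit. It then visits both ends of an inner fence, contrary to Lemma~\ref{lem:block}. Hence no node of the core ever has a value in $W$.

A node of the core cannot jump over $W$ either, since that requires a straddling gossip. So every node of the core stays on its initial side of $W$. As $W\subseteq I_\sigma$, some edge of the core has its ends on opposite sides. This edge occurs in the sequence, and its gossip straddles $W$. The contradiction proves the claim.

A gossip with difference $\Delta$ straddles disjoint intervals of total length at most $\Delta$. Its loss is thus at least half the sum of their squared lengths. Hence $\sum_{W\in\mathcal W}|W|^2\le2\cL_\sigma$, and the Cauchy--Schwarz inequality completes the proof.
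\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Write $x=x(0)$. For a node $u\ne o$, let $\sigma_1,\dots,\sigma_k$ be the segments of generations $1,\dots,k$ that meet the path from $o$ to $u$. Consecutive intervals $I_{\sigma_i}$ intersect, so their union contains the interval between $x_o$ and $x_u$. Therefore
\[
(x_u-x_o)^2\le\Big(|Z|+\sum_{i=1}^k|I_{\sigma_i}\setminus Z|\Big)^2\le2|Z|^2+2J\sum_{i=1}^k|I_{\sigma_i}\setminus Z|^2 .
\]
The number of nodes in or below a segment of generation $j$ is at most $2^{-j}\sum_{i=j}^J4^i\le4n2^{-j}$. A segment belongs to $U_\sigma$ for at most $11$ choices of $\sigma$: itself, its parent, its sibling, its two children, its sibling's two children, and its four grandchildren. Hence $\sum_\sigma\cL_\sigma\le11\cL$. Summing over $u$ and using Proposition~\ref{prop:Z} and Lemma~\ref{lem:local}, we obtain
\[
\sum_u(x_u-x_o)^2\le(2\cdot1728+2\cdot4\cdot26\cdot11)\,nJ\cL=5744\,nJ\cL\le12000\,(n\log n)\,\cL .
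\]
If $\bfo^\top x=0$, the left side is at least $\|x\|_2^2$. Since $\cL=\|x\|_2^2-\|P_\gamma x\|_2^2$, this is the stated contraction. Applying it to consecutive windows of an $m$-spanning sequence gives $\tau(T_n)\le24000\,n\log n$.
\end{proof}

\section{Conclusions}\label{sec:end}

The rate estimate of~\cite{CBL} can be improved in two ways, and we have found the limit of each. As a function of $n$ and the smallest weight $a$, the time constant is at most $\tau_n(a)$. This is exact for odd $n$ and for standard gossip, and sharp within a factor of two otherwise. By choosing the graph, the time constant for averaging can be lowered to order $n\log n$, and no graph with holonomic weights does better.

Three questions remain. The first is the exact worst case for even $n$ and $a<1/2$. The second is the dependence on the window length: Theorem~\ref{th:tree} holds for every $m$, but Theorem~\ref{th:lower} uses long windows and makes no claim about short ones. The third is to determine $\tau(G)$ up to a constant factor for every graph $G$.

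\begin{thebibliography}{99}

\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem{liu} J.~Liu, S.~Mou, A.~S. Morse, B.~D.~O. Anderson, and C.~Yu. Deterministic gossiping. \emph{Proceedings of the IEEE}, 99, 2011.

\bibitem{CBL} X.~Chen, M.-A. Belabbas, and J.~Liu. Gossip over holonomic graphs. arXiv:2102.08853, 2021.

\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Transactions on Automatic Control}, 54, 2009. arXiv:0711.4179.

\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

\bibitem{Ch11} B.~Chazelle. The total $s$-energy of a multiagent system. \emph{SIAM Journal on Control and Optimization}, 49:1680--1706, 2011.

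\bibitem{Ch19} B.~Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207, 2018.

\bibitem{AYM} B.~D.~O. Anderson, C.~Yu, and A.~S. Morse. Convergence of periodic gossiping algorithms. In \emph{Perspectives in Mathematical System Theory, Control, and Signal Processing}. Springer, 2010.

\bibitem{Yu} C.~Yu, B.~D.~O. Anderson, S.~Mou, J.~Liu, F.~He, and A.~S. Morse. Distributed averaging using periodic gossiping. \emph{IEEE Transactions on Automatic Control}, 62, 2017.

\bibitem{Hagg} O.~H\"aggstr\"om. A pairwise averaging procedure with application to consensus formation in the Deffuant model. \emph{Acta Applicandae Mathematicae}, 119, 2012.

\bibitem{tea} J.~P. Gollin, K.~Hendrey, H.~Huang, T.~Huynh, B.~Mohar, S.~Oum, N.~Yang, W.-H. Yu, and X.~Zhu. Sharing tea on a graph. arXiv:2405.15353, 2024.

\bibitem{AL} D.~Aldous and D.~Lanoue. A lecture on the averaging process. \emph{Probability Surveys}, 9, 2012.

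\end{thebibliography}

\end{document}
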